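\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\GS}{\mathsf{P}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Balanced Random Signs Are Asymptotically the Worst\\
on Random Linear Hypergraphs with $n\ll m\ll n^2$ Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A dense linear hypergraph becomes an unsatisfiable linear CNF formula
  when its literals are signed at random. We ask how much more an
  adversary can achieve who sees the hypergraph and picks every sign.
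  Fix $k$, and take a uniformly random linear $k$-uniform hypergraph
  with $n$ vertices and $m$ edges, where $m/n\to\infty$ and
  $m/n^2\to0$. We show that with high probability, the number of
  simultaneously satisfiable clauses under the worst signing is
  $(1-2^{-k})m+(\GS_k+o(1))\sqrt{mn}$. Here $\GS_k$ is the ground state
  energy of an explicit spin glass. This value is attained by random
  signs that are slightly biased so as to balance every variable. The
  same holds, with the corresponding spin glass, for every fixed
  Boolean constraint. In the same range of $m$, this determines the
  second-order term of the covering radius of the code defined by a
  random $k$-XOR system, and of the maximum frustration of a random
  graph.
\end{abstract}

\section{Introduction}

How should one choose the signs of a CNF formula to make it as
unsatisfiable as possible? If clauses may overlap freely, one makes
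them contradict each other locally. In a {\em linear} formula, where
distinct clauses share at most one variable, there is little room for
this. Scheder~\cite{Scheder} obtains small unsatisfiable linear
formulas by taking a dense linear hypergraph and tossing a coin for each
sign. Could a careful choice do much better than the coins? We answer
this question for almost all linear hypergraphs, for fixed clause size
and $n\ll m\ll n^2$. To leading order, the only thing worth doing is to
give each variable about as many positive as negative occurrences.

Fix $k\ge2$. An {\em edge} is a $k$-tuple $e=(v_1,\dots,v_k)$ of
distinct elements of $[n]$, and a {\em hypergraph} is a sequence
$H=(e_1,\dots,e_m)$ of edges. It is {\em linear} if $e_t$ and $e_u$
share at most one vertex whenever $t\neq u$. A {\em clause}
$C=(e,\sigma)$ is an edge with a vector of signs
$\sigma\in\{\pm1\}^k$, and a {\em signing} of $H$ turns each edge into a
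clause. Assignments are points of $\Sigma:=\{\pm1\}^n$, with $+1$ for
{\tt true}. Given a constraint $f:\{\pm1\}^k\to\R$, the value of $C$
under $x$ is $f(\sigma_1x_{v_1},\dots,\sigma_kx_{v_k})$. For a signing
$F$, let $\opt_f(F)$ be the largest total value of its clauses under a
single assignment, and let
$$
\adv_f(H):=\min\{\opt_f(F)\ |\ F\text{ is a signing of }H\}\ .
$$
For $f={\rm OR}$, with values in $\{0,1\}$, this is the number of
clauses that one can satisfy whatever the signs are.

\medskip
{\em Example.} Let $k=2$ and $f(z)=z_1z_2$, and let $H$ be the complete
graph. Random signs give $\opt_f=(P_*+o(1))n^{3/2}$, where
$P_*\approx0.763$ is Parisi's constant. If $n-1\equiv1\pmod 4$ is a
prime power, the signs of Paley's conference matrix give
$\opt_f\le\frac12n^{3/2}$, since its eigenvalues are $\pm\sqrt{n-1}$.
So there are linear hypergraphs on which well chosen signs beat random
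ones by a constant factor.

\medskip
Our main result says that for $n\ll m\ll n^2$, almost no linear
hypergraph admits such a gain, apart from the gain by balancing. The
constant $\GS(\xi)$ is defined in Section~\ref{sec-glass}, and ``with
high probability'' means with probability tending to $1$ as
$n\to\infty$.

\begin{theorem}\label{thm-sat}
  Fix $k\ge2$, and let $m/n\to\infty$ and $m/n^2\to0$. A uniformly
  random linear hypergraph $H$ with $n$ vertices and $m$ edges
  satisfies, with high probability,
  $$
  \adv_{\rm OR}(H)=(1-2^{-k})\,m+(\GS_k+o(1))\sqrt{mn}\ ,
  $$
  where $\GS_k:=\GS(\xi)$ for $\xi(q)=4^{-k}\big((1+q)^k-1-kq\big)$.
\end{theorem}

The difficult half is the lower bound, which has to hold for all
$2^{km}$ signings at once. For a random signing, standard concentration
bounds the probability of a loss of $\eps\sqrt{mn}$ only by
$e^{-\Theta(\eps^2n)}$, which is far too large for a union bound.

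\subsection{Spin Glasses and General Constraints}\label{sec-glass}

Let $\xi(q)=\sum_{p=2}^kc_pq^p$ with all $c_p\ge0$, and abbreviate
$\xi(x,y):=\xi(\langle x,y\rangle/n)$. The {\em spin glass} with mixture
$\xi$ is the Gaussian process
\begin{equation}\label{eq-G}
G(x):=\sum_p\sqrt{c_p}\;n^{(1-p)/2}\,\langle g^{(p)},x^{\otimes p}\rangle\ ,
\qquad x\in\Sigma\ ,
\end{equation}
where the tensors $g^{(p)}$ have independent standard normal entries.
Its covariance is $n\,\xi(x,y)$. The limits
$$
\Phi(\beta):=\lim_{n\to\infty}\frac1n\,\E\ln\sum_{x\in\Sigma}e^{\beta G(x)}
\quad\text{and}\quad
\GS(\xi):=\lim_{n\to\infty}\frac1n\,\E\max_{x\in\Sigma}G(x)
$$
exist and are given by Parisi's variational
formula~\cite{Guerra,TalParisi,PanBook,ACground}. Clearly
$\beta\GS(\xi)\le\Phi(\beta)\le\beta\GS(\xi)+\ln2$. For a constraint
with Fourier expansion
$f(z)=\sum_{I\subseteq[k]}\hat f(I)\prod_{i\in I}z_i$, define
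$$
\xi_f(q):=\sum_{|I|\ge2}\hat f(I)^2\,q^{|I|}\ .
$$
Since $\hat f(I)^2=4^{-k}$ for $f={\rm OR}$ and $I\ne\emptyset$,
Theorem~\ref{thm-sat} is a special case of the following.

\begin{theorem}\label{thm-main}
  Fix $k\ge2$ and $f:\{\pm1\}^k\to\R$, and let $m/n\to\infty$ and
  $m/n^2\to0$. Let $H$ be a uniformly random linear hypergraph with $n$
  vertices and $m$ edges, or let it consist of $m$ independent uniform
  edges. Then with high probability
  $$
  \adv_f(H)=\hat f(\emptyset)\,m+(\GS(\xi_f)+o(1))\sqrt{mn}\ .
  $$
  The balanced random signing of Section~\ref{sec-upper} attains this
  value with high probability.
\end{theorem}

The example shows that the hypothesis $m/n^2\to0$ cannot simply be
dropped. Taking $f(z)=z_1\cdots z_k$ gives a statement about codes. The
{\em code of $H$} is the image of the map $\mathbb{F}_2^n\to\mathbb{F}_2^m$,
$x\mapsto(\sum_{v\in e_t}x_v)_t$. Its covering radius is the largest
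Hamming distance of a word from the code, which is $(m-\adv_f(H))/2$.
For a graph, this is also the maximum frustration of a
signing~\cite{SZ}.

\begin{corollary}
  Under the hypotheses of Theorem~\ref{thm-main}, with high probability
  the code of $H$ has covering radius
  $\frac m2-(\frac12\GS(q^k)+o(1))\sqrt{mn}$. In particular, for
  $n\ll m\ll n^2$ the random graph $G(n,m)$ has maximum frustration
  $\frac m2-(P_*+o(1))\sqrt{mn/2}$ with high probability, where
  $P_*=\GS(q^2/2)$.
\end{corollary}

These results concern random hypergraphs and fixed $k$. They do not
settle Scheder's questions about the smallest degree of an unsatisfiable
linear formula, or about explicit constructions.

\subsection{Related Work}

Castellana and Zdeborov\'a~\cite{CZ} studied satisfiability under
adversarial signs with the non-rigorous cavity method, at bounded
density. They concluded that the adversary can hardly improve on
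balancing the variables. Bardoscia, Nagaj and Scardicchio~\cite{BNS}
investigated the problem numerically. Theorem~\ref{thm-main} proves the
counterpart of this prediction for the maximization problem at growing
density.

Much more is known when the signs do not depend on the hypergraph.
Achlioptas, Naor and Peres~\cite{ANP} estimated the optimum of random
MAX-$k$-SAT by the second moment method. Exact constants, as
$n\to\infty$ and then $m/n\to\infty$, were found by Dembo, Montanari and
Sen~\cite{DMS} for cuts, by Sen~\cite{Sen} for several hypergraph
problems, by Panchenko~\cite{PanKsat} for $k$-SAT, and by Jones,
Marwaha, Sandhu and Shi~\cite{JMSS} for general constraints. With
uniformly random signs, the mixture also contains the terms with
$|I|=1$. The effect of correlating the signs within a clause on the
satisfiability threshold is studied in~\cite{Polar}.

Local algorithms are a natural way to get bounds for every signing. For
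cuts in locally treelike regular graphs of large degree they reach the
Parisi value, under a hypothesis on the Sherrington--Kirkpatrick
model~\cite{AMS}. For $k$-XOR with even $k\ge4$ they provably fall short
of it~\cite{CGPR}. Our proof does not give an algorithm.

We use three known ideas. The comparison with a Gaussian process is
Lindeberg's method, in the spirit of~\cite{ChatLind,DMS}. The splitting
of a sparse object into a dense part and a small part is reminiscent of
dense model theorems~\cite{RTTV}. Finally, a Gaussian process whose
maximum is unusually well concentrated has many nearly orthogonal near
maximizers~\cite{ChatBook,DEZ,CHL}. The new step is
Lemma~\ref{lem-split}. It splits an arbitrary signing into a martingale
with the covariance of the spin glass, a part of low rank, and an error
that is small compared with $\sqrt{mn}$.

\section{A Comparison Lemma and the Upper Bound}\label{sec-upper}

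From now on $f$ is fixed, $\xi:=\xi_f$, $\GS:=\GS(\xi)$ and
$a:=\sqrt{n/m}$. Thus $a\to0$, and multiplying by $a$ turns the scale
$\sqrt{mn}$ into $n$. The letter $K$ denotes constants that depend only
on $k$ and $f$ and may change from line to line. We assume that $n$ is
large. We write the value of a clause $C$ as
$\hat f(\emptyset)+\ell_C(x)+h_C(x)$, where $\ell_C$ is linear in $x$
and
$$
h_C(x):=\sum_{|I|\ge2}\hat f(I)\prod_{i\in I}\sigma_ix_{v_i}\ .
$$
Let $\cE$ be the set of all edges. All we use about the distribution of
$H$ is that, uniformly in $t$ and $e$,
\begin{equation}\label{eq-unif}
\Pr[\,e_t=e\ |\ (e_u)_{u\ne t}\,]\le(1+o(1))/|\cE|\ .
\end{equation}
This holds for a random linear hypergraph, because the other edges rule
out only an $O(m/n^2)$ fraction of $\cE$, and $e_t$ is uniform on the
rest. By averaging, (\ref{eq-unif}) also holds when we condition on only
some of the other edges.

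For $A\subseteq\Sigma$, call $\Psi:\R^A\to\R$ {\em $L$-smooth} if it is
$C^4$ and, for $j=1,\dots,4$, the absolute values of its $j$th partial
derivatives sum to at most $L$ at every point. We apply $\Psi$ to
functions on $\Sigma$ by restricting them to $A$.

\begin{lemma}\label{lem-compare}
  Let $D_1,\dots,D_m:\Sigma\to[-K,K]$ be martingale differences for a
  filtration $(\cF_t)$. Let the set $A$ and the $L$-smooth function
  $\Psi:\R^A\to\R$ be $\cF_0$-measurable, and put
  $$
  \Delta:=\frac1m\sum_{t=1}^m\E\max_{x,y\in A}
  \Big|\E[D_t(x)D_t(y)\,|\,\cF_{t-1}]-\xi(x,y)\Big|\ .
  $$
  If $G$ is independent of $\cF_m$, then
  $\big|\E\Psi(a\sum_tD_t)-\E\Psi(G)\big|\le KLn(\Delta+a)$.
\end{lemma}

\begin{proof}
  Let $u(w,\tau):=\E_G\Psi(w+\sqrt{\tau/n}\,G)$. This function is
  $L$-smooth in $w$ and solves the heat equation
  $\partial_\tau u=\frac12\sum_{x,y}\xi(x,y)\,\partial_x\partial_yu$.
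  Hence $|\partial_\tau^2u|\le KL$, and Taylor's formula gives
  \begin{align*}
  u(w,\tau+a^2)&=u(w,\tau)+\frac{a^2}2\sum_{x,y}\xi(x,y)\,
     \partial_x\partial_yu(w,\tau)+O(La^4)\ ,\\
  \E[u(w+aD_t,\tau)\,|\,\cF_{t-1}]&=u(w,\tau)+\frac{a^2}2\sum_{x,y}
     \E[D_t(x)D_t(y)\,|\,\cF_{t-1}]\,\partial_x\partial_yu(w,\tau)+O(La^3)\ .
  \end{align*}
  Take $w=a(D_1+\dots+D_{t-1})$ and $\tau=(m-t)a^2$. Subtract the two
  lines, take expectations and sum over $t$. The left side telescopes,
  and $ma^2=n$.
\end{proof}

We need the following smooth functions. Let $G'$ be an independent copy
of $G$, with expectation $\E'$. For a nonempty set $A$, $\beta>0$,
$0\le\eps<1$ and $0<s\le1$, put
\begin{equation}\label{eq-Psi}
Z(w):=\sum_{x\in A}e^{\beta\sqrt{1-\eps}\,w(x)+\beta\sqrt\eps\,G'(x)},\qquad
\Psi_0:=\E'\ln Z,\qquad \Psi_s:=\frac1s\ln\E'Z^s\ .
\end{equation}
These are $L$-smooth with $L$ depending only on $\beta$. To see this,
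let $p_x$ be the term of $x$ in $Z$ divided by $Z$, let
$[Q]:=\E'(Z^sQ)/\E'Z^s$, and let $\beta':=\beta\sqrt{1-\eps}$. For
$0\le s\le1$,
$$
\partial_x\Psi_s=\beta'[p_x],\quad
\partial_xp_y=\beta'(\one_{x=y}\,p_x-p_xp_y),\quad
\partial_x[Q]=[\partial_xQ]+s\beta'([p_xQ]-[p_x][Q])\ .
$$
So the array of $j$th derivatives is a bounded linear combination of
nonnegative arrays with sum $1$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm-main}]
  Let $b:=a^{2/3}$. We sign the edges in order. Let $d_{v,i}$ be the sum
  of the signs given so far to occurrences of $v$ in position $i$. The
  next edge $(v_1,\dots,v_k)$ receives independent signs with means
  $\E\sigma_i=-b\,{\rm sgn}(d_{v_i,i})$. We call the result
  $F=(C_1,\dots,C_m)$ the {\em balanced random signing}.

  Given $H$, each $d_{v,i}$ is a random walk with drift $b$ towards $0$.
  A step from $d\ne0$ multiplies $e^{b|d|}$ in expectation by
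  $\cosh b-b\sinh b\le1-b^2/2$, and a step from $0$ leads to $e^b\le3$.
  So $\E e^{b|d_{v,i}|}\le6/b^2$ at all times, and
  $\E|d_{v,i}|\le b^{-1}\ln(6/b^2)$. Therefore
  $$
  \E\max_x\,a\sum_t\ell_{C_t}(x)\le Kan\,b^{-1}\ln(6/b^2)=o(n)\ .
  $$

  Let $\cF_t$ be generated by $C_1,\dots,C_t$, and let
  $D_t:=h_{C_t}-\E[h_{C_t}|\cF_{t-1}]$. Each term of $h_{C_t}$ contains
  at least two signs, so $|\E[h_{C_t}(x)|\cF_{t-1}]|\le Kb^2$. After
  scaling, these means add up to at most $Kamb^2=Ka^{1/3}n=o(n)$. In
  $h_{C_t}(x)h_{C_t}(y)$, a pair of distinct index sets contributes
  $O(b)$ to the conditional expectation. By (\ref{eq-unif}), the pairs
  of equal sets contribute $\xi(x,y)+o(1)$. Thus $\Delta=o(1)$ for
  $A=\Sigma$. Lemma~\ref{lem-compare}, applied to $\Psi_0$ with
  $\eps=0$, gives $\E\max_xa\sum_tD_t(x)\le n\Phi(\beta)/\beta+o(n)$ for
  every $\beta$. Hence
  $$
  \E\,\opt_f(F)\le\hat f(\emptyset)m+(\GS+o(1))\sqrt{mn}\ .
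  $$
  Always $\opt_f(F)\ge\adv_f(H)\ge\hat f(\emptyset)m$, as a random
  assignment shows. So this bound on the expectation, together with the
  lower bound of Section~\ref{sec-lower}, shows that both $\opt_f(F)$
  and $\adv_f(H)$ have the stated value with high probability.
\end{proof}

\section{Small Moments of the Partition Function}

The lower bound needs one property of the spin glass, and it is here
that we use the absence of a linear term in $\xi$. The next lemma
combines Talagrand's bound on fractional moments~\cite{TalLD} with a
theorem of Auffinger and Chen, and we claim no novelty for it. See
\cite{CGKLM} for related results on the ground state.

\begin{lemma}\label{lem-moment}
  Fix $\beta>0$ and let $Z_\Sigma:=\sum_{x\in\Sigma}e^{\beta G(x)}$. As
  $s\downarrow0$,
  $$
  \limsup_{n\to\infty}\frac1{sn}\ln\E Z_\Sigma^s\le\Phi(\beta)+o(s)\ .
  $$
\end{lemma}

\begin{proof}
  We may assume $\xi\neq0$, and $\beta=1$ by rescaling $\xi$. Put
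  $\vartheta(q):=q\xi'(q)-\xi(q)$. We recall the Parisi functional
  from~\cite[Chapters 2 and 3]{PanBook}. Let $\zeta$ be the step
  function equal to $\zeta_l$ on $[q_l,q_{l+1})$, where
  $0=q_0<\dots<q_r=1$ and $0<\zeta_0<\dots<\zeta_{r-1}<1$. Let
  $(w_\alpha)_{\alpha\in\mathbb{N}^r}$ be the weights of the Ruelle
  probability cascade with parameters $\zeta_0,\dots,\zeta_{r-1}$. Let
  $q(\alpha,\alpha'):=q_l$, where $l$ is the length of the common prefix
  of $\alpha$ and $\alpha'$. Let $z(\alpha)$ and $y(\alpha)$ be centered
  Gaussian processes with covariances $\xi'(q(\alpha,\alpha'))$ and
  $\vartheta(q(\alpha,\alpha'))$. Then
  $$
  \cP(\zeta):=\E\ln\sum_\alpha w_\alpha\,2\cosh z(\alpha)
             -\E\ln\sum_\alpha w_\alpha e^{y(\alpha)}\ .
  $$
  We use four published facts.
  \begin{itemize}
  \item[(a)] $\cP$ extends to all distribution functions on $[0,1]$, it
    is Lipschitz for the $L^1$ norm, and
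    $\Phi(1)=\min_\zeta\cP(\zeta)$~\cite{Guerra,TalParisi,PanBook}.
  \item[(b)] Without external field, a minimizer $\zeta^*$ has $0$ in
    its support, that is, $\zeta^*(q)>0$ for all $q>0$~\cite{ACprop}.
  \item[(c)] Attach independent random labels to the nodes of the
    cascade, identically distributed on each level, and let $T_r$ be a
    function of the labels on the path to a leaf. Put
    $T_l:=\zeta_l^{-1}\ln\E_le^{\zeta_lT_{l+1}}$, where $\E_l$ averages
    the label at depth $l+1$. If these are finite, then
    $\E\ln\sum_\alpha w_\alpha e^{T_r(\alpha)}=T_0$
    \cite[Chapter 2]{PanBook}.
  \item[(d)] Talagrand's positivity principle \cite[Chapter 3]{PanBook}:
    there is a random function $\pi$ on $\Sigma$, a mixture of centered
    Gaussian processes of variance $o(n)$, with the following property.
    Reweight a probability measure $\nu$ on $\Sigma$ by $e^{\pi}$, and
    draw two independent samples $x,x'$. For every $\eta>0$, the
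    probability that $\langle x,x'\rangle<-\eta n$ tends to $0$,
    uniformly in $\nu$.
  \end{itemize}

  Take a step function $\zeta$ with $\zeta_0=s$. Let $G_1,G_2,\dots$ be
  independent copies of $G$, and $z_1,\dots,z_n$ independent copies of
  $z$. Following Guerra, define
  $$
  \varphi(\tau):=\frac1n\E\ln\sum_{\alpha,x}w_\alpha\exp\Big(
  \sqrt\tau\big(G_{\alpha_1}(x)+\sqrt n\,y(\alpha)\big)
  +\sqrt{1-\tau}\sum_iz_i(\alpha)x_i+\pi(x)\Big)\ .
  $$
  By Jensen's inequality, removing $\pi$ changes $\varphi$ by $o(1)$.
  The recursion in (c) is additive over independent summands, and the
  copy $G_{\alpha_1}$ is a label at depth $1$. This gives
  $$
  \varphi(1)-\varphi(0)=\frac1{sn}\ln\E Z_\Sigma^s-\cP(\zeta)+o(1)\ .
  $$
  By Gaussian integration by parts, $-2\varphi'(\tau)$ is the
  expectation of
  $$
  \one_{\alpha_1=\alpha'_1}\,\xi(R)-R\,\xi'(q)+\vartheta(q)\ ,\qquad
  R:=\langle x,x'\rangle/n,\quad q:=q(\alpha,\alpha')\ ,
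  $$
  for two independent samples $(\alpha,x)$, $(\alpha',x')$ from the
  Gibbs measure. If $\alpha_1\ne\alpha_1'$, then $q=0$ and the
  expression vanishes, since $\xi'(0)=0$. Otherwise it is nonnegative
  for $R\ge0$, since $\xi$ is convex on $[0,1]$. By (d),
  $\varphi'\le o(1)$ uniformly in $\tau$. So the $\limsup$ in the lemma
  is at most $\cP(\zeta)$.

  Step functions with $\zeta_0=s$ approximate $\max(\zeta^*,s)$ in
  $L^1$. The distance of this function from $\zeta^*$ is at most
  $s\cdot|\{q:\zeta^*(q)<s\}|$, which is $o(s)$ by (b). Now apply (a).
\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm-main}}
\label{sec-lower}

Here is the idea. We reveal the clauses of the worst signing in random
order. The signs may carry information about edges that are still
hidden, but only $k$ bits per clause. So the predictable part of the
objective is spread over very many edges, and is essentially confined to
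a subspace of dimension $o(n)$. The unpredictable part behaves like the
spin glass, and therefore has a near maximizer that avoids this
subspace.

There is nothing to prove if $\xi=0$, so assume $\xi\ne0$. Write
$e_t=(v_{t,1},\dots,v_{t,k})$. With high probability,
\begin{equation}\label{eq-quasi}
\max_{z^1,\dots,z^k\in\Sigma}\ \Big|\frac1m\sum_t\prod_jz^j_{v_{t,j}}
-\prod_j\Big(\frac1n\sum_vz^j_v\Big)\Big|=o(1)\ .
\end{equation}
Indeed, for independent edges a deviation of $\eta+O(1/n)$ has
probability at most $2^{kn+1}e^{-\eta^2m/2}$ by Hoeffding's inequality.
By (\ref{eq-unif}), our distribution inflates this by at most
$e^{o(m)}$.

Suppose the lower bound fails. Then there are $\gamma,c>0$ such that, for
infinitely many $n$, with probability at least $c$ the hypergraph
satisfies (\ref{eq-quasi}) and has a signing with
\begin{equation}\label{eq-bad}
a\sum_t\big(\ell_{C_t}(x)+h_{C_t}(x)\big)\le(\GS-\gamma)n
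\quad\text{for all }x\in[-1,1]^n\ .
\end{equation}
We may pass from $\Sigma$ to $[-1,1]^n$ because the left side is
multilinear. Setting $x=0$ shows that $\gamma\le\GS$. Condition on this
event, choose such a signing by a fixed rule, and shuffle its clauses
uniformly. From now on $C_1,\dots,C_m$ is the resulting sequence and
$e_t$ is the edge of $C_t$. By (\ref{eq-unif}), for every
$S\subseteq[m]$ and all edges $u_t$,
\begin{equation}\label{eq-spread}
\Pr[\,e_t=u_t\text{ for all }t\in S\,]\le c^{-1}(2/|\cE|)^{|S|}\ .
\end{equation}

We first show that few clauses are predictable. For a function $\Lambda$
on clauses, let $\|\Lambda\|:=(|\cE|\sum_C\Lambda(C)^2)^{1/2}$. Let
$K_0:=2^k+3$.

\begin{lemma}\label{lem-heavy}
  Let $B_1,\dots,B_m$ be random variables such that each $B_t$ is either
  $C_t$ or blank. Let $N=\rho m>0$ be the expected number of non-blank
  ones. Let $U$ be a discrete random variable of entropy at most
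  $N-\ln(1/c)$, and let $\lambda_t$ be the law of $B_t$ given
  $U,B_1,\dots,B_{t-1}$. For $M>1$, call a clause $C$ {\em heavy} at
  time $t$ if $\lambda_t(C)>M/|\cE|$, and {\em light} otherwise. Then
  \begin{itemize}
  \item[(i)] the expected number of $t$ for which $B_t$ is a heavy clause
    is at most $N\,\dfrac{K_0+\ln(1/\rho)}{\ln(M/\rho)}$;
  \item[(ii)] the function
    $\Lambda(C):=\sum_t\lambda_t(C)\,\one[C\text{ is light at time }t]$
    satisfies $\E\|\Lambda\|\le m\sqrt{M\rho}$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Let $S$ be the set of non-blank positions, and let
  $r_t:=|\cE|\lambda_t(B_t)$ for $t\in S$. The probability of the
  observed value of $(U,B_1,\dots,B_m)$ is that of the observed $U$
  times $\prod_t\lambda_t(B_t)$. By (\ref{eq-spread}), it is at most
  $c^{-1}(2/|\cE|)^{|S|}$. Take logarithms and expectations. As
  $-p\ln p\le1-p$, the blank positions satisfy
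  $-\E\sum_{t\notin S}\ln\lambda_t(B_t)\le N$. Using the bound on the
  entropy of $U$, we obtain
  $$
  \E\sum_{t\in S}\ln r_t\le N+N\ln2+N\le3N\ .
  $$
  There are $2^k|\cE|$ clauses, so $\E\sum_{t\in S}1/r_t\le2^km$. Now (i)
  follows by summing
  $$
  \one[r_t>M]\,\ln(M/\rho)\le\ln(r_t/\rho)+\rho/r_t
  $$
  over $t\in S$ and taking expectations. For (ii), the $t$th summand of
  $\Lambda$ has expected squared norm at most $M\Pr[t\in S]$. Apply the
  triangle inequality and the Cauchy--Schwarz inequality.
\end{proof}

We will use a standard maximal inequality. Consider at most $4^n$
martingales that start at $0$ and have increments bounded by $K$. Let
$S_j$ be their final values, and $Q_j$ the sums of the conditional
variances of their increments. Then
\begin{equation}\label{eq-max}
\E\max_j|S_j|\le K\Big(\sqrt{n\,\E\max_jQ_j}+n\Big)\ .
\end{equation}
Indeed, $\E e^{\pm\theta S_j-\theta^2Q_j}\le1$ for $0<\theta\le1/K$. So
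$\theta\,\E\max_j|S_j|\le\ln(2\cdot4^n)+\theta^2\,\E\max_jQ_j$ by
Jensen's inequality, and it remains to optimize $\theta$.

\begin{lemma}\label{lem-split}
  Fix $0<\delta\le\eps<1/2$. There are a random set $A\subseteq\Sigma$
  with $|A|>2^{n-1}$ and random multilinear polynomials $X,Y,W$ with
  $a\sum_th_{C_t}=X+Y+W$, such that the following hold.
  \begin{itemize}
  \item[(i)] $X=a\sum_tD_t$, where $A$ and the $D_t$ satisfy the
    hypotheses of Lemma~\ref{lem-compare} with $\Delta\le K\delta$.
  \item[(ii)] The maximum $\omega$ of $|X(x)-X(x')|$ over
    $x,x'\in\Sigma$ at Hamming distance at most $\eps n$ satisfies
    $\E\,\omega\le K\sqrt\eps\,n$.
  \item[(iii)] $\E\max_{x\in\Sigma}|W(x)|\le K\sqrt\delta\,n$.
  \item[(iv)] With high probability there is a subspace
    $V\subseteq\R^n$ of dimension $o(n)$ such that $|Y|\le K\delta n$ on
    $[-1,1]^n\cap V^\perp$.
  \end{itemize}
\end{lemma}

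\begin{proof}
  {\em The set $A$.} For $i\in[k]$ and $J\subseteq[k]$, call
  $x\in\Sigma$ {\em $(i,J)$-special} if there are
  $z^1,\dots,z^k\in\Sigma$ with $z^i=x$ and
  $$
  \Big|\frac1m\sum_t\prod_{j\in J}\sigma_{t,j}\prod_{j=1}^kz^j_{v_{t,j}}\Big|>\delta\ .
  $$
  Consider $R$ such assignments whose pairwise inner products are at
  most $\delta^2n/4$ in absolute value. By (\ref{eq-quasi}), their
  witness vectors $(\prod_jz^j_{v_{t,j}})_t\in\{\pm1\}^m$ have pairwise
  inner products at most $\delta^2m/2$ in absolute value. Up to sign,
  they all have inner product more than $\delta m$ with one vector in
  $\{\pm1\}^m$. Cauchy--Schwarz gives $R^2\delta^2\le R+R^2\delta^2/2$,
  so $R\le2/\delta^2$. For each $(i,J)$ take a maximal such family,
  chosen before the shuffle. Let $A$ consist of those $x$ with
  $|\langle x,y\rangle|\le\delta^2n/4$ for all members $y$ of all these
  families.

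  By Chebyshev's inequality, $|A|>2^{n-1}$. The entropy of $A$ is at
  most $Kn/\delta^2=o(m)$. By maximality, $A$ contains no special
  assignment. Therefore, for $x,y\in A$,
  \begin{equation}\label{eq-cov}
  \Big|\frac1m\sum_th_{C_t}(x)\Big|\le K\delta\ ,\qquad
  \Big|\frac1m\sum_th_{C_t}(x)h_{C_t}(y)-\xi(x,y)\Big|\le K\delta\ .
  \end{equation}
  To see the second bound, expand the product into pairs of index sets
  $I,I'$. The pairs with $I=I'$ give $\xi(x,y)+o(1)$ by
  (\ref{eq-quasi}). If $I\ne I'$, a position in their symmetric
  difference carries only $x$ or only $y$, and neither is special.

  \medskip
  {\em The first pass.} Apply Lemma~\ref{lem-heavy} with $U=A$,
  $B_t=C_t$ and $M=M_0:=e^{K_0/\delta}$. The expected number of heavy
  clauses is at most $\delta m$. Let $\cF_t$ be generated by
  $A,C_1,\dots,C_t$. Let $D_t$ be
  $h_{C_t}\one[C_t\text{ is light}]$ minus its expectation given
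  $\cF_{t-1}$. With $\Lambda_0$ as in Lemma~\ref{lem-heavy}(ii),
  \begin{equation}\label{eq-pass}
  \sum_{t\,:\,C_t\text{ light}}h_{C_t}=\sum_tD_t+\sum_C\Lambda_0(C)\,h_C\ .
  \end{equation}
  Put $X:=a\sum_tD_t$. To check (i) and (ii), consider the following
  $2^{O(n)}$ bounded functions of a clause $C$: the functions $h_C(x)$
  and $h_C(x)h_C(y)$ for $x,y\in\Sigma$, and the indicator that $C$
  meets $T$, for $T\subseteq[n]$. Let $R_t$ be the largest difference,
  for any of them, between its average over $C_t,\dots,C_m$ and its
  average over all clauses. Hoeffding's inequality for sampling without
  replacement gives $\E R_t\le K\sqrt{n/(m-t+1)}$, so
  $\frac1m\sum_t\E R_t\le Ka$.

  Because of the shuffle, $C_t,\dots,C_m$ all have the same law given
  $\cF_{t-1}$. So the conditional expectation of a function of $C_t$
  equals that of its average over $C_t,\dots,C_m$. By (\ref{eq-cov}),
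  the $t$th maximum in the definition of $\Delta$ is at most
  $$
  K\big(\delta+\E[R_t\,|\,\cF_{t-1}]+\Pr[C_t\text{ is heavy}\,|\,\cF_{t-1}]\big)\ .
  $$
  This proves (i). Next, let $x$ and $x'$ differ on a set $T$ of size at
  most $\eps n$. By (\ref{eq-quasi}), at most a $k\eps+o(1)$ fraction of
  the clauses meets $T$. So $D_t(x)-D_t(x')$ has conditional variance at
  most $K(\eps+\E[R_t|\cF_{t-1}])$, and (\ref{eq-max}) proves (ii).

  \medskip
  {\em Further passes.} We cannot just discard the heavy clauses, as
  $\delta m$ is much larger than $\sqrt{mn}$. Instead we treat them
  again, {\em forgetting all other clauses}. In pass $j\ge1$, let
  $B_t=C_t$ if $C_t$ was heavy in all earlier passes, and let $B_t$ be
  blank otherwise. Let $N_j=\rho_jm$ be the expected number of non-blank
  positions, so that $\rho_1\le\delta$. If $N_j\le n$, we stop.
  Otherwise we apply Lemma~\ref{lem-heavy} with constant $U$ and
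  $M=M_j:=e^{3K_0/2}\rho_j^{-1/2}$. It gives
  $$
  \rho_{j+1}\le\tfrac23\rho_j\qquad\text{and}\qquad
  \E\|\Lambda_j\|\le Km\rho_j^{1/4}\ .
  $$
  As in (\ref{eq-pass}), the light clauses of this pass sum to
  $\sum_C\Lambda_j(C)h_C$ plus a martingale, now for the filtration of
  the $B_t$. The conditional variance of its $t$th increment is at most
  $K$ times the conditional probability that $B_t$ is not blank. By
  (\ref{eq-max}), its maximum absolute value on $\Sigma$ has expectation
  at most $K\sqrt{N_jn}$.

  Let $W$ be $a$ times the sum of these martingales and of the $h_{C_t}$
  that remain when we stop. Then
  $\E\max_\Sigma|W|\le Kn\sum_{j\geq 1}\sqrt{\rho_j}+Kan\le K\sqrt\delta\,n$,
  which is (iii). Let $\Lambda:=\sum_{j\ge0}\Lambda_j$ and
  $Y:=a\sum_C\Lambda(C)h_C$. Then $X+Y+W=a\sum_th_{C_t}$, and
  \begin{equation}\label{eq-Lambda}
  \E\|\Lambda\|\le(\sqrt{M_0}+K)\,m\ .
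  \end{equation}

  {\em The subspace.} We have
  $Y(x)=a\sum_{|I|\ge2}\hat f(I)\sum_eT_I(e)\prod_{i\in I}x_{v_i}$, where
  $T_I(e):=\sum_\sigma\Lambda(e,\sigma)\prod_{i\in I}\sigma_i$. For each
  $I$ choose one position $i\in I$. View $T_I$ as an $n\times n^{k-1}$
  matrix with rows indexed by $v_i$, padded with zeros. Its squared
  Frobenius norm is at most $K\|\Lambda\|^2n^{-k}$. Let $V$ be spanned by
  the left singular vectors of all the $T_I$ with singular value above
  $\theta:=\delta n^{1-k/2}/a$. On $[-1,1]^n\cap V^\perp$ we get
  $|Y|\le Ka\theta n^{k/2}=K\delta n$. Moreover,
  $$
  \dim V\le\frac{K\|\Lambda\|^2n^{-k}}{\theta^2}
  =\frac K{\delta^2}\Big(\frac{\|\Lambda\|}m\Big)^2\frac mn\ .
  $$
  Since $m/n=o(n)$, this is $o(n)$ with high probability, by
  (\ref{eq-Lambda}) and Markov's inequality.
\end{proof}

The polynomial $Y$ can be much larger than $n$ on $V$, so near
orthogonality to $V$ would not be enough. The next lemma provides exact
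orthogonality. A {\em cap} is a set
$\{x\in\Sigma:\langle x,y\rangle\ge\eps n/2\}$ with $y\in[-1,1]^n$.

\begin{lemma}\label{lem-caps}
  For every subspace $V\subseteq\R^n$ there are at most
  $(1+8/\eps)^{\dim V}$ caps with the following property. For every
  $x\in\Sigma$ outside these caps, some $\bar x\in[-1,1]^n\cap V^\perp$
  satisfies $\|x-\bar x\|_1\le\eps n$.
\end{lemma}

\begin{proof}
  The $\ell_1$-ball of radius $2n$ in $V$ has an $(\eps n/2)$-net of the
  stated size. Truncate the coordinates of each net point to $[-1,1]$,
  and take the cap of the resulting vector.

  Suppose $\|x-v\|_1<(1-\eps)n$ for some $v\in V$. Then $\|v\|_1\le2n$,
  so some net point $v'$ has $\|x-v'\|_1\le(1-\eps/2)n$. Its truncation
  $y$ satisfies $n-\langle x,y\rangle=\|x-y\|_1\le\|x-v'\|_1$, so $x$
  lies in a cap. Hence any $x$ outside the caps has $\ell_1$-distance at
  least $(1-\eps)n$ from $V$. By duality, this distance equals the
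  maximum of $\langle x,\bar x\rangle=n-\|x-\bar x\|_1$ over
  $\bar x\in[-1,1]^n\cap V^\perp$.
\end{proof}

We also need the following consequence of Gaussian concentration. The
logarithm of any partial sum $Z_j$ of a partition function as in
(\ref{eq-Psi}) is a $K\beta\sqrt n$-Lipschitz function of the Gaussian
entries. So for $r$ such sums, with $\E$ denoting the Gaussian
expectation,
\begin{equation}\label{eq-union}
\E\ln(Z_1+\dots+Z_r)\le\max_j\E\ln Z_j+\ln r+K\beta\sqrt{n\ln r}\ .
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-main}]
  We choose constants in the following order. First, let $\eps$ be
  small in terms of $\gamma$ and $f$, and let $\beta:=1/\eps$. Choose
  $p$ with $c_p>0$, and put
  $$
  \kappa:=\tfrac12\,\beta^2\eps\,c_p\,(\eps/2)^{2p}\ .
  $$
  Next, use Lemma~\ref{lem-moment} to fix $s\in(0,1)$ with
  $\frac1{sn}\ln\E Z_\Sigma^s\le\Phi(\beta)+\kappa s/40$ for large $n$.
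  Finally, let $\delta\le\eps$ be small in terms of all of these. Take
  $A,X,Y,W$ from Lemma~\ref{lem-split}, and define $\Psi_0$ and $\Psi_s$
  by (\ref{eq-Psi}) with this set $A$.

  \medskip
  {\em Claim:} Each of the following inequalities holds with probability
  at least $0.9$:
  \begin{equation}\label{eq-claim}
  \Psi_0(X)\ge\beta n(\GS-\gamma/2)\ ,\qquad
  \Psi_s(X)\le\Psi_0(X)+\kappa sn/2\ .
  \end{equation}

  \begin{proof}[Proof of the claim]
    We first replace $X$ by $G$. Then $\sqrt{1-\eps}\,G+\sqrt\eps\,G'$
    has the law of $G$, so Jensen's inequality gives
    $\E\Psi_s(G)\le n(\Phi(\beta)+\kappa s/40)$. Since $|A|>2^{n-1}$,
    some $n$ translates of $A$ cover the group $\Sigma$, as $n$ random
    translates miss fewer than one point in expectation. The law of $G$
    is invariant under translations. So (\ref{eq-union}) gives
    $\E\Psi_0(G)\ge n\Phi(\beta)-o(n)$, uniformly in $A$. By Gaussian
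    concentration, $\Psi_0(G)\ge\beta n\GS-o(n)$ with high probability.

    Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ up to
    $\beta(\GS-\gamma/2)$ and $0$ from $\beta(\GS-\gamma/4)$ on. The
    functions $\Psi_0$, $\Psi_s$ and $n\chi(\Psi_0/n)$ are $L$-smooth
    for some $L$ independent of $n$ and $\delta$. By
    Lemmas~\ref{lem-compare} and~\ref{lem-split}(i), replacing $G$ by
    $X$ changes their expectations by at most $KL\delta n$. For small
    $\delta$, we conclude that $\E\chi(\Psi_0(X)/n)\le0.1$ and
    $\E[\Psi_s(X)-\Psi_0(X)]\le\kappa sn/20$. As $\Psi_s\ge\Psi_0$,
    Markov's inequality proves the claim.
  \end{proof}

  By the claim, Lemma~\ref{lem-split} and Markov's inequality, there is
  an outcome for which (\ref{eq-claim}) holds,
  $\omega+\max_\Sigma|W|\le K\sqrt\eps\,n$, and the subspace $V$ exists.
  Fix this outcome, so that only $G'$ remains random. Enlarge $V$ by the
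  coefficient vector of $\sum_t\ell_{C_t}$, and take the $e^{o(n)}$ caps
  of Lemma~\ref{lem-caps}. For $S\subseteq A$, let $Z_S$ be the part of
  the sum $Z(X)$ that comes from $S$, and let $\phi(S):=\E'\ln Z_S$.
  Thus $\phi(A)=\Psi_0(X)$. We cover $A$ by its intersections with the
  caps and by the remaining set $A_0$, ignoring empty pieces.

  \medskip
  {\em Outside the caps.} Let $x\in A_0$, and let $\bar x$ be as in
  Lemma~\ref{lem-caps}. The linear part of (\ref{eq-bad}) vanishes at
  $\bar x$. By the bounds on $Y$ and $W$,
  $$
  X(\bar x)\le(\GS-\gamma+K\sqrt\eps)\,n\ .
  $$
  Round $\bar x$ to a random $x'\in\Sigma$ with independent coordinates
  and mean $\bar x$. Then $X(x')$ has mean $X(\bar x)$. The expected
  Hamming distance of $x'$ from $x$ is at most $\eps n/2$, so the
  distance exceeds $\eps n$ only with probability $e^{-\Omega(n)}$. As
  $|X|\le Km$, it follows that $X(x)\le X(\bar x)+\omega+o(1)$. Since
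  also $\E'\max G'\le Kn$, and $\eps$ is small,
  $$
  \phi(A_0)\le n\ln2+\beta n(\GS-\gamma+K\sqrt\eps)
  \le\beta n(\GS-3\gamma/4)\le\phi(A)-\beta\gamma n/4\ .
  $$

  {\em Inside a cap.} Let $S$ be the intersection of $A$ with the cap of
  $y$. In the representation (\ref{eq-G}) of $G'$, shift the tensor
  $g^{(p)}$ by $\theta n^{(1-p)/2}y^{\otimes p}$, where $\theta>0$. The
  shifted Gaussian law has relative entropy at most $\theta^2n/2$. For
  every $x\in S$, the shift raises $G'(x)$ by at least
  $\theta\sqrt{c_p}(\eps/2)^pn$. Hence it raises $\ln Z_S$ by at least
  $\theta\sqrt{2\kappa}\,n$. By the Gibbs variational principle,
  $$
  s\Psi_s(X)\ge\ln\E'Z_S^s\ge s\big(\phi(S)+\theta\sqrt{2\kappa}\,n\big)-\theta^2n/2\ .
  $$
  Take $\theta=s\sqrt{2\kappa}$ and use (\ref{eq-claim}) to get
  $$
  \phi(S)\le\Psi_s(X)-\kappa sn\le\phi(A)-\kappa sn/2\ .
  $$

  We have covered $A$ by $e^{o(n)}$ sets $S$, each with
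  $\phi(S)\le\phi(A)-\Omega(n)$. This contradicts (\ref{eq-union}). So
  the lower bound holds, and the proof of Theorem~\ref{thm-main} is
  complete.
\end{proof}

\section{Open Problems}

What is $\adv_f(H)$ when $m/n$ is a fixed constant? Applied to slowly
growing densities, Theorem~\ref{thm-main} gives the answer up to an error
that is small compared with $\sqrt{mn}$ when this constant is large. It
does not give the exact value, nor the density at which an unsatisfiable
signing first appears. At the other end, how far can the range of $m$ be
extended for independent edges? For $k$-XOR, the formula might remain
true as long as $m=o(n^k)$.

Finally, how much of this survives for every linear hypergraph? For
$k=2$, conference matrices beat the spin glass. We do not know whether a
linear hypergraph satisfying (\ref{eq-quasi}) can do so for $k$-XOR with
$k\ge3$. This seems closely related to the question whether unsatisfiable
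linear $k$-CNF formulas need maximum degree of order $k2^k$, which is
what Scheder's random signs achieve.

\end{document}
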